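\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\title{Private Information Retrieval With Arbitrary Privacy Requirements: The Exact Capacity of Paths, Cycles and Subcubic Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomeir, Meel and Ulukus introduced private information retrieval (PIR) in which each server has its own set of message indices that it must be unable to distinguish. They found the capacity of several privacy patterns on paths and cycles, and asked for a general converse method. We give a linear programming upper bound for every storage pattern, privacy pattern and choice of message lengths. We prove that it equals the capacity, for \emph{every} privacy pattern, on every cycle and on every acyclic storage with at most three messages per server. In these cases the capacity is computable in polynomial time. The number three is best possible for our bound, and forests of unbounded degree contain the index coding problem. For equal message lengths we obtain closed forms for all rotation-invariant patterns on cycles other than the known fully private one, for two-sided $h$-neighbor privacy on paths, and for $h$-neighbor privacy on cubic graphs of girth at least $2h+4$. In particular, one-sided $h$-neighbor privacy on a cycle with $N\ge h+3$ servers has capacity $\frac{2h+1}{h^2+4h+2}$, which rules out the suggested value $\frac{2}{h+3}$. For the pyramid storage graph under local privacy, with equal lengths or the lengths used by those authors, we show that the capacity is $1-\Theta(N^{-1/2})$. The previously known rate tends to $\frac12$.
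\end{abstract}

\section{Introduction and Motivation}

In PIR \cite{chor}, a user retrieves one of $K$ messages from $N$ servers without revealing its index to any single server. The capacity, which is the best ratio of message length to download, was determined for fully replicated storage in \cite{sunjafar}. Storage described by a graph, with servers as vertices and messages as edges, was studied in \cite{raviv,banawan,sadeh,yao,kong,ge}. When the index is hidden from all servers, the capacity is $\frac{2}{N+1}$ for a cycle \cite{banawan} and $\frac2N$ for a path \cite{kong}. Local PIR \cite{local} hides the index only from the servers that store the desired message.

Nomeir, Meel and Ulukus \cite{NMU} unified these models by giving each server an arbitrary privacy set. They proved a general lower bound on the capacity, and then studied particular patterns one at a time. Their exact results include $\frac{N-1}{2N-3}$ for the path with modified edge-servers privacy and $\frac1{h+2}$ for the cycle with two-sided $h$-neighbor privacy \cite[Theorems 5 and 15]{NMU}. Many of their other settings have a gap between the bounds, and they pose a general method for upper bounds as an open problem.

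We treat all privacy patterns at once. Theorem~\ref{thm:converse} is an upper bound for arbitrary storage and privacy. Our main results, Theorems~\ref{thm:tree} and~\ref{thm:cycle}, show that it is attained for all privacy patterns and all message lengths in two cases: acyclic storage with at most three messages per server, and cycles. Theorem~\ref{thm:tree} allows any replication factor. It also allows cycles in the storage, provided that the region of each message, defined below, is a tree. Table~\ref{tab:summary} lists the resulting values for settings left open in \cite{NMU}. We also extend the formula $\frac1{h+2}$ to cubic graphs of large girth, and show that a solution for all forests would solve index coding.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
setting (equal message lengths) & bounds in \cite{NMU} & capacity\\ \hline
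$\mathbf C_N$, first neighbor, $N\ge4$ & $[\frac25,\frac12]$ & $\frac37$\\ \hline
$\mathbf C_N$, $i$th neighbor, $i\in\{2,N-2\}$, $N\ge5$ & $[\frac13,\frac25]$ & $\frac5{14}$\\ \hline
$\mathbf C_N$, $i$th neighbor, $3\le i\le N-3$ & $[\frac13,\frac25]$ & $\frac13$\\ \hline
$\mathbf C_N$, one-sided, $h\le N-3$ & $\ge\frac2{h+4}$ & $\frac{2h+1}{h^2+4h+2}$\\ \hline
$\mathbf P_N$, two-sided, $h=1$, $N\ge5$ & $[\frac{N-1}{3N-6},\frac{N-1}{3N-9}]$ & $\frac{3(N-1)}{9N-19}$\\ \hline
$\mathbf P_N$, two-sided, $2\le h\le N-3$ & gap & $\frac{2(N-1)}{(h+2)(2N-h-3)}$\\ \hline
$\mathbf P_N$, two-sided, modified edges, $h\le N-3$ & gap in general & $\frac{2(N-1)}{(h+2)(2N-h-3)}$\\ \hline
pyramid, local or modified edges & $\ge\frac12-o(1)$ & $1-\Theta(N^{-1/2})$\\ \hline
\end{tabular}
\caption{Consequences for the settings of \cite{NMU}.}
\label{tab:summary}
\end{table}

Several ingredients come from earlier work. Applying the chain rule along an ordering of the servers is a standard converse step \cite{sunjafar,banawan,sadeh,NMU}. Chains of two-symbol sums appear in \cite{kong,NMU}, and \cite{banawan} mixes such sums with uncoded symbols. Random nonzero coefficients that cancel across edges are used in \cite{raviv}. The decomposition of three-element polymatroids is classical; see \cite{hammer}. Our contribution is to describe each server by one polymatroid, and to show that a single query structure built from it meets the cut bounds for all demands simultaneously.

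Section~\ref{sec:model} states the model and Section~\ref{sec:examples} gives two examples. Sections~\ref{sec:general}--\ref{sec:pyramid} treat general, path, cyclic and pyramid storage, and Section~\ref{sec:conclusion} concludes.

\emph{Notations:} We write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$, $x^+=\max(x,0)$ and $W_{\cS}=(W_j)_{j\in\cS}$. The path and the cycle on $N$ vertices are $\mathbf P_N$ and $\mathbf C_N$. Entropies are measured in field symbols.

\section{Problem Formulation}\label{sec:model}

\subsection{Preliminaries}

Server $n$ stores the messages indexed by a nonempty set $\cI_n\subseteq[K]$, and every message is stored somewhere. The \emph{incidence graph} joins server $n$ to message $j$ when $j\in\cI_n$. The storage is \emph{acyclic} if this bipartite graph is a forest.

\begin{definition}[Privacy pattern]
A privacy pattern is a family of sets $\cI_n\subseteq\cP_n\subseteq[K]$. For a demand $k$, the servers in $\cN_k=\{n:k\in\cP_n\}$ are \emph{constrained} and the others are \emph{free}.
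\end{definition}

\begin{definition}[Region]
Consider the messages that can be reached from $k$ in the incidence graph by a path whose servers all lie in $\cN_k$. The region $\cT_k$ is the subgraph induced by these messages, including $k$, and all servers that store one of them.
\end{definition}

\begin{definition}[Profile]
A profile of server $n$ is a nondecreasing submodular function $f_n$ on the subsets of $\cI_n$, with $f_n(\emptyset)=0$ and $f_n(\{j\})\le L_j$, where $L_j$ is the length of message $j$. We put $d_n=f_n(\cI_n)$.
\end{definition}

\begin{definition}[Cut]
A cut for demand $k$ is a set $\cX\subseteq[K]$ containing $k$, together with a linear order on $\cN_k$. For $n\in\cN_k$, let $\cX_n$ consist of the indices in $(\cX\cap\cI_n)\setminus\{k\}$ that are stored at no earlier server of $\cN_k$.
\end{definition}

\subsection{Problem Statement}

The model is that of \cite{NMU}. The messages are independent, and $W_k$ consists of $L_k$ uniform symbols of a finite field. To retrieve $W_k$, the user sends a possibly null query $Q_n^{[k]}$ to server $n$. The collection $\cQ$ of all queries is independent of the messages. The answer $A_n^{[k]}$ is a fixed function of $Q_n^{[k]}$ and $W_{\cI_n}$. Privacy requires that
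\begin{align}
Q_n^{[k]}\text{ has the same distribution for all }k\in\cP_n,\label{eq:privacy}
\end{align}
and decodability requires that $H(W_k|A_{[N]}^{[k]},\cQ)=0$. The downloads and the rate are
\begin{align}
D_k=\sum_{n}H(A_n^{[k]}),\qquad R=\frac{\sum_kL_k}{\sum_kD_k}.
\end{align}
We fix positive rational lengths up to a common scaling. The capacity $C$ is the supremum of $R$ over all schemes, linear or not, with lengths in these proportions. For equal lengths we normalize $L_k=1$. All our programs are jointly linear in the lengths, so one can also optimize over the lengths by making them variables with $\sum_kL_k=1$.

\section{Motivating Examples}\label{sec:examples}

In both examples each message has three symbols, which the user permutes privately.

\begin{example}[Cycle with first neighbor privacy]
Let $N\ge4$, $\cI_n=\{n-1,n\}$ and $\cP_n=\{n-1,n,n+1\}$ modulo $N$. Then $\cN_k=\{k-1,k,k+1\}$. Write $a,b,c,d$ for $W_{k-2},W_{k-1},W_k,W_{k+1}$. The user retrieves $c$ as follows.
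\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
server $k-1$ & server $k$ & server $k+1$ & server $k+2$\\ \hline
$b_1,\ a_1+b_2$ & $c_1,\ b_1+c_2$ & $d_2,\ c_3+d_1$ & $d_1$\\ \hline
\end{tabular}
\end{center}
A constrained server $n$ is always asked for one symbol of $W_n$ and one sum of other symbols, so privacy holds. The rate is $\frac37$, compared with $\frac25$ in \cite{NMU}. Corollary~\ref{cor:cycle} shows that it is optimal.
\end{example}

\begin{example}[$\mathbf P_5$ with two-sided first neighbor privacy]\label{ex:path}
The messages are $a,b,c,d$, and $\cN_k=[k-1:k+2]\cap[5]$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & server 1 & server 2 & server 3 & server 4 & server 5\\ \hline
$k=1$ & $a_1,a_2$ & $b_2,\ a_3+b_1$ & $b_1+c_1$ & $c_1$ & \\ \hline
$k=2$ & $a_1,a_2$ & $b_1,\ a_1+b_2$ & $b_3+c_1$ & $c_1,\ c_2+d_1$ & \\ \hline
$k=3$ & & $b_1,\ a_1+b_2$ & $b_1+c_3$ & $c_1,\ c_2+d_1$ & $d_1,d_2$\\ \hline
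$k=4$ & & $b_1$ & $b_1+c_1$ & $c_2,\ c_1+d_3$ & $d_1,d_2$\\ \hline
\end{tabular}
\end{center}
The rate is $\frac6{13}$, compared with $\frac49$ in \cite{NMU}. Theorem~\ref{thm:twosided} shows that it is optimal.
\end{example}

\section{Results on General Graphs}\label{sec:general}

\begin{theorem}[General upper bound]\label{thm:converse}
For any storage, privacy pattern and message lengths, let $\Lambda$ be the minimum of
\begin{align}
\sum_n|\cP_n|\,d_n+\sum_k\sum_{n\notin\cN_k}y_{k,n}\label{eq:objective}
\end{align}
over profiles $f_n$ and numbers $y_{k,n}\ge0$ such that, for every $k$ and every cut for $k$,
\begin{align}
L_k\le\sum_{n\in\cN_k}\big(f_n(\cX\cap\cI_n)-f_n(\cX_n)\big)+\sum_{n\notin\cN_k:\ \cX\cap\cI_n\ne\emptyset}y_{k,n}.\label{eq:cut}
\end{align}
Then $C\le\sum_kL_k/\Lambda$.
\end{theorem}

\begin{proof}
Given a scheme, put $y_{k,n}=H(A_n^{[k]})$ and
\begin{align}
f_n(\cS)=H(A_n^{[k]}|W_{[K]\setminus\cS},\cQ),\qquad k\in\cP_n.\label{eq:entropic}
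\end{align}
This is the expectation of a function of $Q_n^{[k]}$, so by \eqref{eq:privacy} it does not depend on $k\in\cP_n$. For $j\notin\cS$, independence of the messages gives
\begin{align*}
f_n(\cS\cup\{j\})-f_n(\cS)=I(W_j;A_n^{[k]},W_{[K]\setminus(\cS\cup\{j\})}|\cQ).
\end{align*}
The right side lies in $[0,L_j]$ and is nonincreasing in $\cS$. Thus $f_n$ is a profile. Moreover,
\begin{align}
D_k\ge\sum_{n\in\cN_k}d_n+\sum_{n\notin\cN_k}y_{k,n},\label{eq:Dk}
\end{align}
so $\sum_kD_k$ is at least \eqref{eq:objective}.

Fix a cut for $k$. By decodability,
\begin{align*}
L_k=H(A_{[N]}^{[k]}|W_{[K]\setminus\cX},\cQ)-H(A_{[N]}^{[k]}|W_{[K]\setminus\cX},W_k,\cQ).
\end{align*}
By subadditivity, the first entropy is at most the sum of the terms with a plus sign in \eqref{eq:cut}. In the second, keep only the constrained answers and apply the chain rule in the order of the cut. The answers preceding that of server $n$, and the conditioning messages, are functions of $(W_{[K]\setminus\cX_n},\cQ)$. Hence the term of server $n$ is at least $f_n(\cX_n)$. This proves \eqref{eq:cut}.
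\end{proof}

\begin{theorem}[At most three messages per server]\label{thm:tree}
Suppose that $|\cI_n|\le3$ for all $n$ and that every region $\cT_k$ is a tree. Then, for all message lengths,
\begin{align}
C=\frac{\sum_kL_k}{\Lambda}.
\end{align}
The capacity is attained by a linear scheme, and $\Lambda$ is the value of a linear program with $O(NK)$ variables and constraints. In particular, this holds for every privacy pattern on acyclic storage with at most three messages per server, such as a forest of maximum degree three.
\end{theorem}

\begin{remark}\label{rem:four}
The number three cannot be replaced by four. The star with four leaves, equal lengths and $\cP_n=[4]$ has capacity $\frac5{12}$ \cite{yao}. Give each leaf $d_n=\frac13$, and give the center the profile $\phi(|\cS|)$ with $\phi(0),\dots,\phi(4)=0,\frac23,1,1,1$. If a cut has $|\cX_n|=j-1$ at the center, the right side of \eqref{eq:cut} is $\phi(|\cX|)-\phi(j-1)+\frac j3\ge\phi(j)-\phi(j-1)+\frac j3\ge1$. So the bound of Theorem~\ref{thm:converse} is at least $\frac37>\frac5{12}$.
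\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\emph{Step 1: a smaller program.} Root $\cT_k$ at $k$. All messages of a constrained server in $\cT_k$ belong to $\cT_k$. A free server in $\cT_k$ is a leaf, since each message of $\cT_k$ is joined to $k$ through constrained servers. For a server $n$ with parent message $e$, and for a message $c$, define from the leaves upward
\begin{align}
g_k(n)&=\begin{cases}
y_{k,n},&n\notin\cN_k,\\
\displaystyle\min_{\cS\subseteq\cI_n\setminus\{e\}}\Big(f_n(\cS\cup\{e\})-f_n(\cS)+\sum_{c\in\cS}G_k(c)\Big),&n\in\cN_k,
\end{cases}\label{eq:recursion}\\
G_k(c)&=\sum_{n\text{ a child of }c}g_k(n).
\end{align}
Let $\Lambda'$ be the minimum of \eqref{eq:objective} subject to $G_k(k)\ge L_k$ for all $k$. The recursion is monotone, so we may replace each minimum by at most four inequalities. This gives a linear program of size $O(NK)$.

The constraints \eqref{eq:cut} imply $G_k(k)\ge L_k$. To see this, start with $\cX=\{k\}$ and move down the tree. At each constrained server whose parent is in $\cX$, add a minimizing set $\cS$ to $\cX$. Order $\cN_k$ by depth, with the servers outside $\cT_k$ last. Each server just visited has $\cX\cap\cI_n=\cS\cup\{e\}$ and $\cX_n=\cS$, and the other constrained servers contribute zero. The right side of \eqref{eq:cut} is therefore $G_k(k)$.

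Thus $\Lambda'\le\Lambda$. By Theorem~\ref{thm:converse}, it suffices to build a scheme with total download at most $\Lambda'$. Take a rational optimal solution, and scale it together with the lengths so that all values are integers.

\emph{Step 2: from profiles to queries.} Fix a server, write $f$ for its profile, and call its messages $1,2,3$. If it stores fewer, add messages of length zero on which $f$ does not depend and for which $G_k=0$. We use four kinds of \emph{blocks}, where $x_i$ denotes a symbol of message $i$.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
block & download & profile at $\cS$ & number used\\ \hline
single & $x_i$ & $|\cS\cap\{i\}|$ & $u_i$\\
pair & $x_i+x_j$ & $\min(|\cS\cap\{i,j\}|,1)$ & $s_{ij}$\\
triple & $x_1+x_2+x_3$ & $\min(|\cS|,1)$ & $\mu^+$\\
double & $x_1+x_2,\ x_2+x_3$ & $\min(|\cS|,2)$ & $\nu=(-\mu)^+$\\ \hline
\end{tabular}
\end{center}
Omitting set braces and taking $\{i,j,l\}=\{1,2,3\}$, the numbers are
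\begin{align*}
\mu&=f(1)+f(2)+f(3)-f(12)-f(13)-f(23)+f(123),\\
u_i&=f(123)-f(jl),\qquad s_{ij}=f(i)+f(j)-f(ij)-\mu^+.
\end{align*}
Monotonicity gives $u_i\ge0$. Submodularity gives $s_{ij}\ge0$: directly if $\mu<0$, and because $s_{ij}=f(il)+f(jl)-f(l)-f(123)$ if $\mu\ge0$.

The profiles of the blocks add up to $f$. Indeed, consider the seven linear functionals $u_i$, $f(i)+f(j)-f(ij)$ and $\mu$, which together determine $f$. A single or a pair contributes $1$ to its own functional and $0$ to the others. A triple contributes $1$ to $\mu$ and to each of the three pair functionals. A double contributes $-1$ to $\mu$ and $0$ to the others. In particular, the blocks download $d_n$ symbols and have $f(i)\le L_i$ positions for symbols of message $i$.

A \emph{layout} fills these positions with pairwise distinct symbols. A constrained server will always receive a layout. The user applies an independent uniform permutation to each message, and lists the blocks in a canonical order of their true indices. These permutations act transitively on the layouts of a server. Its query is therefore uniform over its layouts, whichever layout was chosen before permuting. This proves \eqref{eq:privacy}.

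\emph{Step 3: decoding.} Fix $k$. We prove two statements by induction from the leaves of $\cT_k$. Any prescribed set of at most $G_k(c)$ symbols of $W_c$ can be recovered from the servers below $c$. Any prescribed set of at most $g_k(n)$ symbols of the parent of server $n$ can be recovered from $n$ and the servers below it.

For a message, divide the prescribed symbols among its children, whose subtrees are disjoint. From a free server, download the symbols directly.

Now take a constrained server with parent $1$ and children $2,3$, and put $G_c=G_k(c)$. Use its $u_1$ singles, and use $t_c=\min(s_{1c},G_c)$ pairs of type $\{1,c\}$ for $c=2,3$. Each such pair needs one symbol from below $c$. A triple needs a symbol from each child, whereas a double needs a symbol from either child. So we can also use $\min(\mu,G_2-t_2,G_3-t_3)$ triples if $\mu\ge0$, and $\min(\nu,G_2-t_2+G_3-t_3)$ doubles if $\mu<0$. In both cases the number of usable blocks is
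\begin{align*}
u_1+\min\{s_{12}+s_{13}+|\mu|,\ \ G_2+s_{13}+\nu,\ \ s_{12}+G_3+\nu,\ \ G_2+G_3\}.
\end{align*}
By the table, these four expressions are those of \eqref{eq:recursion} for $\cS=\emptyset,\{2\},\{3\},\{2,3\}$. Hence $g_k(n)$ blocks are usable. Put the prescribed symbols in these blocks, complete the layout arbitrarily, and obtain the required child symbols by induction.

Since $G_k(k)\ge L_k$, the user recovers $W_k$. Constrained servers outside $\cT_k$ receive arbitrary layouts, and free servers outside it are not contacted. The total download is at most \eqref{eq:objective}.
\end{proof}

We next evaluate the program for a family of degree three. Under \emph{$h$-neighbor privacy}, $\cP_n$ consists of the messages stored within distance $h$ of server $n$. On a cycle this is the two-sided pattern of \cite{NMU}.

\begin{theorem}[Cubic graphs with $h$-neighbor privacy]\label{thm:cubic}
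Let $h\ge1$ and $p=2^{h+2}-2$. On every $3$-regular graph of girth at least $2h+4$, with equal lengths and $h$-neighbor privacy,
\begin{align}
C=\frac{2}{p+\kappa},\qquad\text{where }\kappa=\min_{r\in[2:h+2]}\frac{p+2^r}{r}.
\end{align}
For $h=1,2,3$ the capacity is $\frac3{16},\frac3{32},\frac4{83}$.
\end{theorem}

\begin{proof}
By the girth assumption, $\cT_k$ is a tree. It has $2^{j+1}$ servers at level $j\in[0:h+1]$, where level $0$ consists of the two servers storing $W_k$. The $p$ servers at levels up to $h$ are constrained, and the $p+2$ servers at level $h+1$ are free. We apply Theorem~\ref{thm:tree}.

For achievability, take a minimizing $r$ and lengths $2r$. Give each server one pair of each type and $r-2$ triples, so $d_n=r+1$. Put $y_{k,n}=2^{r-h-2}$ at level $h+1$. Going up one level maps a value $g$ to $\min(r,g+1,2g)$. The value reaches $1$ after $h+2-r$ steps and $r$ after $r-1$ more steps. Thus $G_k(k)=2r$, and the download per demand is $p(r+1)+2^r=r(p+\kappa)$.

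For the converse, take a feasible point with unit lengths. For $i\in[3]$, let $\delta_i\ge0$ be the average of $f_n(\cS\cup\{e\})-f_n(\cS)$ over all $n$, $e\in\cI_n$ and $\cS\subseteq\cI_n\setminus\{e\}$ with $|\cS|=i-1$. The average of $d_n$ is $\delta_1+\delta_2+\delta_3$. Let $\gamma_j$ be the average of $g_k(n)$ over all $k$ and all servers at level $j$. Each pair $(n,e)$ occurs as a level-$j$ server and its parent for exactly $2^j$ demands. Averaging \eqref{eq:recursion} therefore gives
\begin{align*}
\gamma_0\ge\tfrac12,\qquad\gamma_j\le\delta_i+(i-1)\gamma_{j+1}\quad(i\in[3],\ 0\le j\le h).
\end{align*}
Put $z=\gamma_{h+1}+\delta_3$. Use $i=2$ on the first $r-1$ levels and $i=3$ on the rest to get
\begin{align*}
\gamma_0+\delta_3\le\psi(\delta_2,z):=\min_{r\in[h+2]}\big((r-1)\delta_2+2^{h+2-r}z\big).
\end{align*}

We claim that $p\delta_2+(p+2)z\ge\kappa\,\psi(\delta_2,z)$. The function $\psi$ is linear between consecutive rays among $z=0$, $\delta_2=0$ and $\delta_2=2^{h+2-r}z$ for $r\in[2:h+2]$, so it suffices to check these rays. On the first, $\psi=0$. On the second, $\psi=z$ and $\kappa\le\frac{p+4}2\le p+2$. On the others, $\psi=r\delta_2$ and the left side is $(p+2^r)\delta_2$. This proves the claim.

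Since $\kappa\ge2$, the average download per demand is at least
\begin{align*}
p(\delta_1+\delta_2+\delta_3)+(p+2)\gamma_{h+1}\ge p\gamma_0+\kappa(\gamma_0+\delta_3)-2\delta_3\ge\frac{p+\kappa}2,
\end{align*}
as required.
\end{proof}

The next result explains why a degree restriction is to be expected. In an index coding instance there are $m$ messages, and receiver $i$ wants message $i$ and knows those in $\cS_i\subseteq[m]\setminus\{i\}$. The broadcast rate $B$ is the infimum, over message lengths and zero-error codes, of the broadcast length divided by the message length \cite{alon}.

\begin{theorem}[Forests of unbounded degree]\label{thm:index}
For every index coding instance and every integer $M\ge m$, there is an explicit privacy pattern on $M+1$ disjoint stars with $m$ leaves each whose capacity, for binary messages of equal length, satisfies
\begin{align}
B\le\frac{m}{MC}\le B+\frac{m^2}{M}.
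\end{align}
\end{theorem}

\begin{proof}
Label the leaves and messages of each star by $[m]$. The privacy set of a center consists of its own messages and any $M-m$ others. That of leaf $j$ consists of the messages $i$ of its star with $j\notin\cS_i$, and all $mM$ messages of the other stars. Let $L$ be the message length.

For the upper estimate, constrained centers send a fixed index code of length at most $(B+\epsilon)L$, and constrained leaves send nothing. For demand $i$, the leaves $j\in\cS_i$ of its star are free and send their messages. Summed over all demands, each star sends at most $M(B+\epsilon)L+m^2L$ bits.

For the lower estimate, fix a scheme and a star. With $d_n$ as in \eqref{eq:entropic} and index $0$ for the center, this star contributes at least $Md$ to $\sum_kD_k$, where $d=d_0+m\sum_{j=1}^md_j$. It suffices to prove $d\ge BL$.

Draw one query for the center. For each $i\in[m]$, draw the other queries for demand $i$ from their conditional distribution given this one. Let $Z$ consist of the answer of the center and, for each $i$, the answers of the leaves $j\notin\cS_i$. All these servers are constrained, so for some value of the queries $H(Z)\le d$. Fixing the messages of the other stars, decodability shows that $Z$ and $W_{\cS_i}$ determine $W_i$ for each $i$.

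We finish with the covering argument of \cite{alon}. Some value of $Z$ has probability at least $2^{-d}$. Let $\mathcal F$ be its preimage. Knowing that the message tuple lies in $\mathcal F$ lets every receiver decode. For length $tL$, the same is true of every translate of $\mathcal F^t$. By a union bound, some $\lceil2^{td}(tmL+1)\rceil$ translates cover all tuples. Broadcasting the index of a translate and letting $t\to\infty$ gives $BL\le d$.
\end{proof}

\section{Results on Path Graphs}\label{sec:path}

On $\mathbf P_N$, server $n$ stores $W_{n-1}$ and $W_n$, where $L_0=L_N=0$ and the demands are $k\in[N-1]$. By Step~2 above, a profile amounts to $u_n$ singles of $W_{n-1}$, $v_n$ singles of $W_n$ and $s_n$ pairs, subject to
\begin{align}
u_n,v_n,s_n\ge0,\qquad u_n+s_n\le L_{n-1},\qquad v_n+s_n\le L_n.\label{eq:uvs}
\end{align}
Here $d_n=u_n+v_n+s_n$. For a demand $k$, let $[a:b]$ be the maximal interval of $\cN_k$ that contains $k$ and $k+1$. Define
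\begin{align}
\alpha_k&=\min_{a\le i\le k}\Big(s_i+\sum_{n=i}^kv_n\Big),& V_k&=\sum_{n=a}^kv_n,\\
\beta_k&=\min_{k<j\le b}\Big(s_j+\sum_{n=k+1}^ju_n\Big),& U_k&=\sum_{n=k+1}^bu_n,
\end{align}
and $F_k=\big(L_k-\min(\alpha_k,V_k)-\min(\beta_k,U_k)\big)^+$.

\begin{theorem}[Paths with any privacy pattern]\label{thm:path}
For every privacy pattern and all message lengths on $\mathbf P_N$, we have $C=\sum_kL_k/\Lambda$, where $\Lambda$ is the minimum of $\sum_n|\cP_n|d_n+\sum_kF_k$ subject to \eqref{eq:uvs} and $\alpha_k+\beta_k\ge L_k$ for all $k$.
\end{theorem}

\begin{proof}
For $k<n\le b$, the recursion \eqref{eq:recursion} reads $g_k(n)=u_n+\min(s_n,g_k(n+1))$. The left side is symmetric. Hence
\begin{align*}
G_k(k)=\min(\alpha_k,V_k+y_{k,a-1})+\min(\beta_k,U_k+y_{k,b+1}).
\end{align*}
If $a=1$, the variable $y_{k,a-1}$ is absent. This changes nothing, because $s_1=0$ gives $\alpha_k\le V_k$. The case $b=N$ is the same. Thus $G_k(k)\ge L_k$ is possible exactly when $\alpha_k+\beta_k\ge L_k$, and the least free download is then $F_k$. Apply Theorem~\ref{thm:tree}.
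\end{proof}

Two-sided $h$-neighbor privacy means $\cP_n=[n-h-1:n+h]\cap[N-1]$. Its \emph{modified} version replaces $\cP_1$ by $\cP_2$ and $\cP_N$ by $\cP_{N-1}$.

\begin{theorem}[Paths with two-sided $h$-neighbor privacy]\label{thm:twosided}
Assume equal lengths. For the modified pattern with $0\le h\le N-3$, and for the unmodified pattern with $2\le h\le N-3$ or $(h,N)=(1,4)$,
\begin{align}
C=\frac{2(N-1)}{(h+2)(2N-h-3)}.\label{eq:twosided}
\end{align}
For the unmodified pattern with $h=1$ and $N\ge5$, the capacity is $C=\frac{3(N-1)}{9N-19}$.
\end{theorem}

\begin{remark}
This closes the gaps in \cite[Theorems 7 and 8]{NMU} for all their parameters. The modified case $h=0$ is \cite[Theorem 5]{NMU}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
\emph{Converse.} Take a feasible point of Theorem~\ref{thm:path}, and put $\ell_n=u_n+s_n$ and $r_n=v_n+s_n$. The constraints for demands $e$ and $1$ give
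\begin{align}
r_e+\ell_{e+1}\ge1\quad(e\in[N-1]),\qquad r_1+\sum_{n=2}^{h+1}u_n+\ell_{h+2}\ge1.\label{eq:edge}
\end{align}
Let $E_k^-=\sum_{n=a}^kd_n-\min(\alpha_k,V_k)$, and define $E_k^+$ symmetrically on the right. The cost $\sum_{n\in\cN_k}d_n+F_k$ of demand $k$ is at least $1+E_k^-+E_k^+$. Bounding the minimum by $V_k$, and then by $\alpha_k\le r_k$, gives
\begin{align}
E_k^-\ge\sum_{n=a}^k\ell_n,\qquad E_k^-\ge\sum_{n=a}^{k-1}r_n+\sum_{n=a}^ku_n.\label{eq:excess}
\end{align}
For $k\in[h+3:N-1]$, the first bound and its mirror image give
\begin{align*}
E_k^-+E_{k-h-2}^+\ge\sum_{e=k-h-1}^{k-1}(\ell_{e+1}+r_e)\ge h+1.
\end{align*}
With $\Sigma^-=\sum_{k=1}^{h+2}E_k^-$ and its mirror image $\Sigma^+=\sum_{k=N-h-2}^{N-1}E_k^+$, the total cost is therefore at least
\begin{align}
N-1+(h+1)(N-h-3)+\Sigma^-+\Sigma^+.\label{eq:total}
\end{align}
To obtain \eqref{eq:twosided}, it suffices to show $\Sigma^-+\Sigma^+\ge\frac{(h+1)(h+2)}2$.

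Whenever $a=1$, averaging the two bounds in \eqref{eq:excess} gives $E_k^-\ge\frac{k-1}2$. In the modified pattern this covers every $k\le h+2$. Thus $\Sigma^-\ge\frac{(h+1)(h+2)}4$, and the same holds for $\Sigma^+$.

In the unmodified pattern, $a=1$ for $k\le h+1$ and $a=2$ for $k=h+2$. If $h\ge2$, the demands $2,h+1,h+2$ are distinct, and
\begin{align*}
E_2^-+E_{h+1}^-+E_{h+2}^-\ge\sum_{e=1}^h(r_e+\ell_{e+1})+\Big(r_1+\sum_{n=2}^{h+1}u_n+\ell_{h+2}\Big)\ge h+1.
\end{align*}
This is the sum of $\frac{k-1}2$ over these three demands, so the same bound on $\Sigma^\pm$ follows.

Let $h=1$. For $N=4$ we have $\Sigma^-\ge r_1+\ell_2+\ell_3\ge1+\ell_3$ and likewise $\Sigma^+\ge1+r_2$, so $\Sigma^-+\Sigma^+\ge3$. For $N\ge5$, \eqref{eq:excess} and \eqref{eq:edge} give
\begin{align*}
\Sigma^-&\ge(r_1+u_2)+\tfrac23(\ell_2+\ell_3)+\tfrac13r_2\\
&\ge\tfrac23(r_1+\ell_2)+\tfrac13(r_2+\ell_3)+\tfrac13(r_1+u_2+\ell_3)\ge\tfrac43.
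\end{align*}
Then \eqref{eq:total} is at least $3N-\frac{19}3$.

\emph{Achievability.} The rate \eqref{eq:twosided} is achieved in \cite{NMU}. In our notation, take $v_1=u_N=\frac12$ and $s_n=\frac12$ for $1<n<N$, with the other variables zero. Demand $k$ then costs $1+\frac12\min(k-1,h+1)+\frac12\min(N-1-k,h+1)$, and these costs sum to $\frac12(h+2)(2N-h-3)$.

For $h=1$ and $N=5$, use Example~\ref{ex:path}. For $h=1$ and $N\ge6$, take
\begin{align*}
(u_n,v_n,s_n)=(0,\tfrac23,0),\ (0,\tfrac13,\tfrac13),\ (0,\tfrac16,\tfrac13)\qquad\text{for }n=1,2,3.
\end{align*}
Take the mirror images, with $u$ and $v$ exchanged, at the last three servers, and $(0,0,\frac12)$ elsewhere. Then $\alpha_k=\frac23$ for $k\le2$, $\alpha_k=\frac13$ for $k\ge N-2$, and $\alpha_k=\frac12$ otherwise. Also $\beta_k=\alpha_{N-k}$, so $\alpha_k+\beta_k=1$. We have $V_k\ge\alpha_k$ for $k\le3$, $V_4=\frac16$, and $V_k=0$ for $k\ge5$. Hence $\sum_kF_k=2\sum_k(\alpha_k-V_k)^+=N-5$. Since $\sum_n|\cP_n|d_n=\frac{20}3+2(N-4)$, the total is $3N-\frac{19}3$.
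\end{proof}

\section{Results on Cyclic Graphs}\label{sec:cycle}

On $\mathbf C_N$, $N\ge3$, server $n$ stores $W_{n-1}$ and $W_n$, with indices modulo $N$. Let $\cE=\{k:\cN_k=[N]\}$ be the set of extremely private messages. For $k\notin\cE$, define $\alpha_k,\beta_k,F_k$ as in Section~\ref{sec:path}, using the maximal arc $[a:b]$ of $\cN_k$ through $k$ and $k+1$.

\begin{theorem}[Cycles with any privacy pattern]\label{thm:cycle}
For every privacy pattern and all message lengths on $\mathbf C_N$, we have $C=\sum_kL_k/\Lambda$. Here $\Lambda$ is the minimum of $\sum_n|\cP_n|d_n+\sum_{k\notin\cE}F_k$ subject to \eqref{eq:uvs}, to $\alpha_k+\beta_k\ge L_k$ for $k\notin\cE$, and to
\begin{align}
L_k\le\sum_{n=k+1}^ju_n+\sum_{n=i}^{k+N}v_n+\sum_{n\in\{i,j\}}s_n\qquad(k\in\cE,\ \ k<j\le i\le k+N).\label{eq:cyclecut}
\end{align}
The last sum has one term when $i=j$.
\end{theorem}

\begin{proof}
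\emph{Converse.} We derive the stated program from \eqref{eq:cut}. Let $k\notin\cE$. Take $\cX=[x:x']$ with $a-1\le x\le k\le x'\le b$, and start the order with $k,k-1,\dots,a,k+1,\dots,b$. The servers in $[a:k]$ contribute $s_x+\sum_{n=x}^kv_n$ if $x\ge a$, and $V_k$ if $x=a-1$. The servers in $[k+1:b]$ behave symmetrically, and the other constrained servers contribute zero. Free servers contribute only if $x=a-1$ or $x'=b$, and then at most $\sum_ny_{k,n}$. It follows that $\alpha_k+\beta_k\ge L_k$ and $\sum_ny_{k,n}\ge F_k$.

Let $k\in\cE$, and rotate so that $k=N$. For $1\le j\le i\le N$, take $\cX=[1:j-1]\cup[i:N]$. Start the order with $1,\dots,j-1$ and $N,N-1,\dots,i+1$. These two groups contribute $u_n$ and $v_n$ per server, respectively. If $j<i$, servers $j$ and $i$ contribute $u_j+s_j$ and $v_i+s_i$. If $j=i$, this server contributes $d_j$. All others contribute zero, which gives \eqref{eq:cyclecut}.

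\emph{Achievability.} Scale an optimal solution to integers. We may assume that the field has at least three elements, by grouping bits in pairs if necessary. We use layouts as before, but allow any nonzero coefficients. Besides permuting, the user multiplies every symbol by an independent uniform nonzero scalar. Each requested linear form is sent with leading coefficient one. Permutations and scalings act transitively on these layouts, so privacy holds as in Step~2.

For $k\notin\cE$, apply the path scheme to the arc $[a:b]$ and its two free neighbors, with free download $F_k$. If these neighbors are the same server, it answers both requests.

For $k\in\cE$, again let $k=N$. Each of the following structures yields one symbol of $W_N$.
\begin{itemize}
\item A \emph{forward chain} ending at $j$ uses a pair at each of the servers $1,\dots,j-1$ and a single of $W_{j-1}$ at server $j$.
\item A \emph{backward chain} ending at $j$ uses a pair at each of the servers $j+1,\dots,N$ and a single of $W_j$ at server $j$.
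\item A \emph{loop} uses one pair at every server, namely $x_0-x_1,\dots,x_{N-2}-x_{N-1}$ and $x_{N-1}-\omega x_0$, where $x_e$ is a symbol of $W_e$ and $\omega\notin\{0,1\}$. Their sum is $(1-\omega)x_0$.
\end{itemize}
In a chain, neighboring blocks share their symbol of the common message, so it is decoded by successive cancellation.

Let $\lambda_j,\rho_j,z\ge0$ count these structures. They fit into the available blocks when
\begin{align*}
\lambda_j\le u_j,\qquad\rho_j\le v_j,\qquad\sum_{j>n}\lambda_j+\sum_{j<n}\rho_j+z\le s_n\quad(n\in[N]).
\end{align*}
Maximize $\sum_j(\lambda_j+\rho_j)+z$. In the last $N$ rows, every column has consecutive ones, and the other rows are unit vectors. The matrix is thus totally unimodular, and both this program and its dual have integral optimal solutions \cite[Chapter 19]{schrijver}.

In an integral dual solution, the column of $z$ forces a positive multiplier on one of the last $N$ rows. Let $j$ and $i$ be the first and last such rows. No row between them covers $\lambda_n$ for $n\le j$ or $\rho_n$ for $n\ge i$. The corresponding constraints $\lambda_n\le u_n$ and $\rho_n\le v_n$ therefore have multipliers at least one. So the dual value is at least the right side of \eqref{eq:cyclecut}, and hence at least $L_N$.

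Keep exactly $L_N$ structures, and give each its own symbol of every message it meets. For $e\ne N$, a structure meeting $W_e$ occupies a position of $W_e$ at server $e$, so at most $v_e+s_e\le L_e$ symbols are needed. Complete the layouts arbitrarily. The user recovers all of $W_N$.
\end{proof}

\begin{theorem}[Rotation-invariant patterns]\label{thm:rotation}
Suppose that $\cN_k=k+\mathcal J$ for a fixed proper subset $\mathcal J$ of $\mathbb Z_N$ containing $0$ and $1$. Let $p=|\mathcal J|$, let $[1-m_-:m_+]$ be the maximal arc of $\mathcal J$ through $0$ and $1$, and let $m=\max(m_-,m_+)$. For equal lengths,
\begin{align}
C=\frac{2}{p+2-\tau},\qquad\text{where }\tau=\frac{(2m-p)^+}{2m-1}.
\end{align}
No choice of unequal lengths gives a higher rate.
\end{theorem}

\begin{proof}
The program of Theorem~\ref{thm:cycle} is jointly convex in its variables and the lengths, and is invariant under rotation. By averaging, we may take $L_k=1$ and $(u_n,v_n,s_n)=(u,v,s)$. By reflection, assume $m=m_+$. The constraint is $u+v+2s\ge1$, and the cost per demand is
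\begin{align*}
D=p(u+v+s)+\big(1-\min(v+s,m_-v)-\min(u+s,mu)\big)^+.
\end{align*}
Since $0\le\tau<1$, the second minimum is at most $\tau(u+s)+(1-\tau)mu$. Hence
\begin{align*}
D\ge1+(p-m_-)v+\big(p-\tau-(1-\tau)m\big)u+(p-\tau)s.
\end{align*}
The coefficient of $v$ is at least $\frac p2$, because $2m_-\le m_-+m_+\le p$. The coefficient of $u$ is at least $\frac p2$ if $2m\le p$, and equals $\frac{p-\tau}2$ otherwise. Thus $D\ge1+\frac{p-\tau}2(u+v+2s)\ge1+\frac{p-\tau}2$.

Equality holds at $(u,v,s)=(0,0,\frac12)$ if $2m\le p$, and at $(u,v,s)=\big(\frac1{2m-1},0,\frac{m-1}{2m-1}\big)$ otherwise.
\end{proof}

\begin{corollary}\label{cor:cycle}
Assume equal lengths on $\mathbf C_N$.
\begin{enumerate}
\item For one-sided $h$-neighbor privacy, $\cP_n=[n-1:n+h]$ with $0\le h\le N-3$, the capacity is $\frac{2h+1}{h^2+4h+2}$. In particular, first neighbor privacy has capacity $\frac37$ for $N\ge4$.
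\item For $i$th neighbor privacy, $\cP_n=\cI_n\cup\cI_{n+i}$ with $N\ge5$, the capacity is $\frac5{14}$ if $i\in\{2,N-2\}$, and $\frac13$ if $3\le i\le N-3$.
\end{enumerate}
\end{corollary}

\begin{proof}
The parameters $(p,m)$ are $(h+2,h+1)$, $(4,3)$ and $(4,1)$, respectively.
\end{proof}

\begin{remark}
The remark after \cite[Theorem 14]{NMU} suggests that one-sided privacy might have capacity $\frac2{h+3}$. This rate is not achievable for any $h\le N-3$, since $(2h+1)(h+3)<2(h^2+4h+2)$. The rate $\frac2{h+4}$ of that theorem is strictly below capacity for $1\le h\le N-3$.
\end{remark}

\section{The Pyramid Storage Graph}\label{sec:pyramid}

The pyramid of \cite{NMU} has $K=\lfloor N/2\rfloor+3$ messages. It has a \emph{prefix} server storing $[1:e]$ for each $e\in[3:K-1]$, and a \emph{suffix} server storing $[e:K]$ for each $e\in[2:K-2]$. For odd $N$ there is one more prefix server, which stores $[1:K]$. Servers $1$ and $N$ are those storing $[1:3]$ and $[K-2:K]$. Theorem~\ref{thm:tree} does not apply here, but the cut inequalities still give the right order of $1-C$.

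\begin{theorem}[Pyramid storage]\label{thm:pyramid}
Let $\cP_n=\cI_n$ for $1<n<N$, and let $\cP_1$ and $\cP_N$ be arbitrary privacy sets. Suppose that the lengths are equal, or are proportional to the replication factors as in \cite{NMU}. Then
\begin{align}
C=1-\Theta(N^{-1/2})\qquad\text{as }N\to\infty.
\end{align}
\end{theorem}

\begin{remark}
This covers all three pyramid patterns of \cite{NMU}, for which the rate in \cite[Theorem 19]{NMU} tends to $\frac12$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:pyramid}]
Let $N$ be large and normalize the largest length to one. Then $L_k=1$ except possibly for $k\in\{1,2,K-1,K\}$. It suffices to show that the least total excess $E=\sum_k(D_k-L_k)$ is $\Theta(\sqrt K)$.

\emph{Achievability.} Pad the shorter messages and let $j=\lceil\sqrt K\rceil$. Assign the group $[1:K-j]$ to the $j$ prefix servers with $e\in[K-j:K-1]$. Assign the group $[K-j+1:K]$ to the $j$ suffix servers with $e\in[K-2j+2:K-j+1]$.

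Within a group use the scheme of \cite{shah}. One server returns a uniformly random linear form in the symbols of the group. The other $j-1$ return this form plus one desired symbol each. Every query is uniform, and retrieving a message costs $\frac j{j-1}$. When an assigned server stores the desired message but that message is outside its group, send it the same number of uniform forms. This affects at most $2j$ demands. Servers $1$ and $N$ are never contacted. Privacy holds, and $\sum_kD_k\le(K+2j)\frac j{j-1}=K+O(\sqrt K)$.

\emph{Converse.} By \eqref{eq:cut} and \eqref{eq:Dk}, every cut for $k$ gives
\begin{align}
D_k-L_k\ge\sum_{n\in\cN_k}\big(d_n-f_n(\cX\cap\cI_n)+f_n(\cX_n)\big),\label{eq:pyramid}
\end{align}
where every summand is nonnegative. Choose demands $k_0\le K/4$ and $k_1\ge3K/4$ whose excesses are at most $5E/K$. Let $\cR$ be the set of servers storing message $\lceil K/2\rceil$. The cut consisting of this message alone gives $\sum_{n\in\cR}d_n\ge1$.

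Let $w=\lfloor\sqrt K\rfloor$. For $n\in\cR$, let $\cZ_n$ be its last $w$ indices if it is a prefix server, and its first $w$ indices otherwise. Each prefix server in $\cR$ stores $k_0$, and $k_0\notin\cZ_n$. Divide these servers into $w$ classes according to $e$ modulo $w$. For one class, apply \eqref{eq:pyramid} to $k_0$ with $\cX=[K]$, placing the class first in increasing order of $e$. Then $\cX_n\supseteq\cZ_n$ throughout the class, so the sum of $f_n(\cZ_n)$ over it is at most $5E/K$. Treat the suffix servers in the same way with $k_1$. This gives
\begin{align*}
\sum_{n\in\cR}f_n(\cZ_n)\le\frac{10wE}K.
\end{align*}
Now sum \eqref{eq:pyramid} over all $k$, with $\cX=\{k\}$:
\begin{align*}
E\ge\sum_{n\in\cR}\sum_{k\in\cZ_n}\big(d_n-f_n(\{k\})\big)\ge w\sum_{n\in\cR}\big(d_n-f_n(\cZ_n)\big)\ge w-10E.
\end{align*}
Hence $E\ge\lfloor\sqrt K\rfloor/11$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

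One linear program bounds the capacity for every storage and privacy pattern. It is exact for all patterns on cycles and on acyclic storage with at most three messages per server. This includes every path and cycle setting of \cite{NMU}, among them those with oblivious servers or extremely private messages.

We have not determined the capacity of general graphs. Trees of degree four need stronger inequalities by Remark~\ref{rem:four}, and forests of unbounded degree contain index coding by Theorem~\ref{thm:index}. Two further open problems are cubic graphs whose regions contain cycles, and the constant in Theorem~\ref{thm:pyramid}.

\begin{thebibliography}{99}

\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. \emph{J. ACM}, 45(6):965--981, 1998.

\bibitem{sunjafar} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.

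\bibitem{raviv} N.~Raviv, I.~Tamo, and E.~Yaakobi. Private information retrieval in graph-based replication systems. \emph{IEEE Trans. Inf. Theory}, 66(6):3590--3602, 2020.

\bibitem{banawan} K.~Banawan and S.~Ulukus. Private information retrieval from non-replicated databases. In \emph{IEEE ISIT}, 2019.

\bibitem{sadeh} B.~Sadeh, Y.~Gu, and I.~Tamo. Bounds on the capacity of private information retrieval over graphs. \emph{IEEE Trans. Inf. Forensics Security}, 18:261--273, 2023.

\bibitem{yao} Y.~Yao and S.~A. Jafar. The capacity of 4-star-graph PIR. In \emph{IEEE ISIT}, 2023.

\bibitem{kong} X.~Kong, S.~Meel, T.~J. Maranzatto, I.~Tamo, and S.~Ulukus. New capacity bounds for PIR on graph and multigraph-based replicated storage. \emph{IEEE Trans. Inf. Theory}, 72(1):691--709, 2026.

\bibitem{ge} G.~Ge, H.~Wang, Z.~Xu, and Y.~Zhang. Private information retrieval over graphs. arXiv:2509.26512, 2025.

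\bibitem{local} S.~Meel, M.~Nomeir, and S.~Ulukus. Local private information retrieval for graph-based replicated systems. arXiv:2608.31150, 2026.

\bibitem{NMU} M.~Nomeir, S.~Meel, and S.~Ulukus. Private information retrieval with arbitrary privacy requirements: Introduction and capacity results. arXiv:2609.15875, 2026. Shorter version: arXiv:2605.10879.

\bibitem{hammer} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. \emph{J. Comput. Syst. Sci.}, 60(2):442--464, 2000.

\bibitem{alon} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein. Broadcasting with side information. In \emph{IEEE FOCS}, 2008. arXiv:0806.3246.

\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{shah} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran. One extra bit of download ensures perfectly private information retrieval. In \emph{IEEE ISIT}, 2014.

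\end{thebibliography}
\end{document}
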